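# A Kolmogorov–Szegő Formula for Forecasting Under Algorithmic Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov–Szegő formula gives the smallest error with which a passive observer can forecast a stationary Gaussian series. I find its counterpart for a forecaster whose predictions move the outcomes. In the model, forecasts of many series feed back through a fixed, unknown matrix of strength $\kappa$. Three results follow. First, when the matrix has a uniformly random orientation and the cross-section is large relative to the horizon, the optimal deployment risk over all adaptive, nonlinear and randomized forecasters has a closed form in $\kappa$ and the passive spectrum. It is the geometric mean of the spectrum at $\kappa=0$, the power mean of order $1/2$ at $\kappa=1$, and the arithmetic mean as $\kappa\to\infty$. Second, for $\kappa<1$, a backtest with a prescribed amount of added noise certifies an explicit forecaster against every feedback matrix of norm at most $\kappa$, in every dimension. Third, in a large market, worst-case feedback multiplies the cost of learning each regression parameter by exactly $1/(1-\kappa^2)$, to leading order.

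## 1 Introduction

A backtest measures how predictable a market was while nobody acted on the forecast. Schmitt (2026) calls this score *historical risk* and separates it from *deployment risk*, the error incurred once forecasts drive actions. His theorems show that passive data do not identify deployment risk, that crowding can reverse model rankings, and that randomized actions reveal short-horizon linear feedback. He proposes that benchmarks report a feedback sensitivity next to each accuracy score.

That proposal leaves the main quantitative question open. Given the passive law and the sensitivity, how well can anyone forecast after deployment? Evaluating one model for one step does not answer it. Today's forecast alters the data used tomorrow, and the forecaster may shrink its predictions, retrain, or experiment to learn the feedback.

This paper gives an exact answer for large Gaussian markets with isotropic linear feedback. Theorem 1 expresses the optimal deployment risk through the passive spectrum, at every feedback strength. Its lower bound holds in finite samples and for every forecasting algorithm. The proof shows that an arbitrary algorithm acts, on almost every sample path, like a triangular matrix, and then uses the equality of two determinants.

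Two further results concern worst-case feedback. Theorem 2 turns a modified backtest into a deployment guarantee. Theorem 3 shows that this guarantee is sharp to leading order when feedback is weak, and at every strength below one when the task is to learn regression coefficients. All proofs are in Appendix A.

## 2 From historical predictability to deployed predictability

Write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. For a centered stationary Gaussian series with spectral density $S$, the variance is $\langle S\rangle$. The smallest mean squared prediction error from the infinite past is

$$\sigma^2=\exp\langle\log S\rangle .$$

This is the Kolmogorov–Szegő formula (Grenander and Szegő, 1958).

Feedback of known form need not change this number. Suppose the outcome is $Y_t=X_t+D\hat Y_t$, where $X_t$ is the passive outcome and $I-D$ is known and invertible. The forecaster can recover past values of $X$, compute the passive forecast $\hat X_t$, and announce $\hat Y_t=(I-D)^{-1}\hat X_t$. Its error is then $X_t-\hat X_t$.

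The difficulty lies in feedback whose size is known but whose direction is not. With $p$ assets there are $p^2$ cross-effects, and each period supplies only $p$ observations. Table 1 shows the consequences.

**Table 1.** Optimal deployment risk in a large market. The second row assumes that $S$ is bounded above and away from zero.

| Feedback strength | Optimal risk |
|---|---|
| $\kappa=0$ | $\sigma^2=\exp\langle\log S\rangle$ |
| $\kappa$ small | $\sigma^2+\kappa^2\sigma^2\big(\sigma^2\langle 1/S\rangle-1\big)+O(\kappa^4)$ |
| $\kappa=1$ | $\langle\sqrt S\rangle^2$ |
| $\kappa\to\infty$ | $\langle S\rangle-(1+o(1))\,\kappa^{-2}\big(\langle S\rangle-\sigma^2\big)$ |

## 3 Large algorithm-mediated markets

There are $p$ series and $T$ periods. The passive outcomes are $X_1,\dots,X_T\in\mathbb R^p$.

**Definition 1 (Deployment).** A forecaster $f$ is a sequence of measurable maps $\hat Y_t=f_t(Y_1,\dots,Y_{t-1},U)\in\mathbb R^p$, where $U$ is an independent random seed. Under the feedback matrix $D$, outcomes are

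$$Y_t=X_t+D\hat Y_t. \tag{1}$$

The realized loss and the deployment risk are

$$L=\frac1{pT}\sum_{t=1}^T\|Y_t-\hat Y_t\|^2,\qquad R(f;D)=\mathbb E[L\mid D].$$

I write $X,Y,\hat Y$ for the $T\times p$ matrices with these rows. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. In the terminology of Schmitt (2026), $\|D\|$ is the largest algorithmic elasticity for the Wasserstein metric.

**Assumption 1 (Passive law).** The columns of $X$ are independent $N(0,K)$ vectors, with $K\succ0$. In the *stationary case*, $K_{ts}=\langle Se^{i(t-s)\omega}\rangle$ for an even integrable function $S\ge0$ with $\langle S\rangle>0$.

**Assumption 2 (Isotropic feedback).** $D=O_1D_0O_2$, where $O_1,O_2$ are Haar orthogonal matrices, independent of each other and of $(X,U)$. The matrix $D_0$ is deterministic, with $\|D_0\|_F^2=\kappa^2p$ and $\|D_0\|\le b\kappa$ for fixed $\kappa>0$ and $b\ge1$.

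The matrix is drawn once and does not change over time. The forecaster may know $K$ and $D_0$. The simplest example is $D=\kappa O$ with $O$ Haar, for which the elasticity is $\kappa$ in every direction.

### 3.1 Where adoption and crowding enter

Suppose that adoption $m$ produces the feedback $m(-\gamma I+D_1)$. Here $\gamma\ge0$ is a known crowding coefficient and $D_1$ is isotropic with strength $\kappa_1$. Replacing $Y_t$ by $Y_t+m\gamma\hat Y_t$ and $\hat Y_t$ by $(1+m\gamma)\hat Y_t$ preserves both the errors and the available information. It gives model (1) with

$$\kappa(m)=\frac{m\kappa_1}{1+m\gamma}. \tag{2}$$

A formula in $\kappa$ therefore gives the best attainable crowding curve.

## 4 The passive spectrum determines optimal deployment risk

For $\kappa>0$ with $\kappa\ne1$, let $\alpha>0$ be the unique solution of

$$\Big\langle\operatorname{arsinh}\sqrt{S/\alpha}\Big\rangle=|\log\kappa|, \tag{3}$$

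and define

$$\Phi_\kappa(S)=\frac1{2\kappa^2}\Big\langle|1-\kappa^2|\sqrt{S^2+\alpha S}-(1-\kappa^2)S\Big\rangle . \tag{4}$$

Set $\Phi_1(S)=\langle\sqrt S\rangle^2$ and $\Phi_0(S)=\exp\langle\log S\rangle$. Define $\Phi_\kappa(K)$ in the same way, averaging over the eigenvalues of $K$.

**Theorem 1 (Kolmogorov–Szegő formula under feedback).** *Let Assumptions 1 and 2 hold.*

*(a) There are $a_1,a_2>0$, depending only on $b$, such that for every forecaster and every $\delta\in(0,1)$,*

$$L\ \ge\ (1-\delta)\,\Phi_{\kappa\sqrt{1-\delta}}(K)$$

*with probability at least $1-\exp(a_1T-a_2\delta^2p)$.*

*(b) In the stationary case, if $T\to\infty$ and $p/T\to\infty$, then*

$$\inf_f\ \mathbb E\,R(f;D)\ \longrightarrow\ \Phi_\kappa(S).$$

*This value is approached by time-invariant linear filters applied to each series separately.*

Adaptation and experimentation thus bring no asymptotic benefit in this regime. The singular values of $D$ matter only through their mean square.

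The optimal filter is explicit. Suppose $\kappa<1$ and $S$ is bounded away from zero. Let $\xi$ be the outer function on the unit disc with boundary modulus $\exp(-\operatorname{arsinh}\sqrt{S/\alpha})$ and $\xi(0)>0$. Equation (3) says that $\xi(0)=\kappa$. The forecast is $\hat Y_t=\sum_{j=1}^{t-1}F_jY_{t-j}$, where

$$\sum_{j\ge1}F_jz^j=\frac{\kappa-\xi(z)}{\kappa\,(1-\kappa\,\xi(z))}. \tag{5}$$

Formula (4) also links strong and weak feedback:

$$\langle S\rangle-\Phi_\kappa(S)=\kappa^{-2}\big(\langle S\rangle-\Phi_{1/\kappa}(S)\big). \tag{6}$$

For every nonconstant spectrum and every $\kappa>0$, one has $\sigma^2<\Phi_\kappa(S)<\langle S\rangle$. Feedback always destroys part of the predictability seen in a backtest, and it never destroys all of it.

## 5 A noisy backtest certifies deployment risk

The next result requires neither random feedback nor a large market. Fix $\kappa<1$ and put $c=1-\kappa^2$.

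Let $x\sim N(0,K)$ be one passive series. Define $r_t$ and a strictly lower triangular matrix $P$ recursively by

$$r_t=\operatorname{Var}(x_t\mid x_s+\eta_s,\ s<t),\qquad \mathbb E[x_t\mid x_s+\eta_s,\ s<t]=\sum_{s<t}P_{ts}(x_s+\eta_s),$$

where the $\eta_s\sim N(0,\kappa^2r_s/c)$ are independent of each other and of $x$. In this backtest, each observation is corrupted in proportion to the error variance at its own date. Deploy the forecaster

$$\hat Y_t=\frac1c\sum_{s<t}P_{ts}\big(Y_s-\kappa^2\hat Y_s\big). \tag{7}$$

**Theorem 2 (Deployment certificate).** *Let $X$ be any centered process with $\mathbb E X_tX_s^\top=K_{ts}\Sigma$, where $\operatorname{tr}\Sigma=p$. For every $p$, every $t$, and every $D$ with $\|D\|\le\kappa$, forecaster (7) satisfies*

$$p^{-1}\,\mathbb E\|Y_t-\hat Y_t\|^2\le r_t,$$

*with equality if $D^\top D=\kappa^2I$. In the stationary case with $\sigma>0$, $r_t$ decreases to the unique positive root $r=\Psi_\kappa(S)$ of*

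$$\big\langle\log(\kappa^2+cS/r)\big\rangle=0. \tag{8}$$

The theorem uses only second moments, and the cross-sectional covariance $\Sigma$ need not be known.

## 6 The worst-case feedback gap

Under Assumption 1, define the minimax deployment risk

$$R^*_{T,p}=\inf_f\ \sup_{\|D\|\le\kappa}R(f;D).$$

**Theorem 3 (Sharp worst-case gaps).** *Fix $\kappa\in(0,1)$, and let $T\to\infty$ with $p/T\to\infty$.*

*(a) In the stationary case, suppose $S$ is bounded above and away from zero. Let $\varphi_1,\varphi_2,\dots$ be the coefficients of the optimal passive predictor. Every limit point of $R^*_{T,p}$ lies in $[\Phi_\kappa(S),\Psi_\kappa(S)]$. As $\kappa\to0$, both endpoints equal*

$$\sigma^2\Big(1+\kappa^2\sum_{j\ge1}\varphi_j^2\Big)+O(\kappa^4).$$

*(b) Suppose instead that $X_t=\Theta z_t+\varepsilon_t$. Here $d$ is fixed, $\Theta\in\mathbb R^{p\times d}$ has independent standard normal entries, and the $\varepsilon_t\sim N(0,\sigma^2I)$, $\sigma>0$, are independent of each other and of $\Theta$. The predictors $z_t\in\mathbb R^d$ are deterministic, known and bounded, with $\liminf_t\lambda_{\min}(t^{-1}\sum_{s\le t}z_sz_s^\top)>0$. Then*

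$$R^*_{T,p}-\sigma^2=\frac{1+o(1)}{1-\kappa^2}\cdot\frac{\sigma^2d\log T}{T}. \tag{9}$$

*(c) If $d=1$ and $z_t\equiv1$, then (9) also holds when the supremum is over all feedback of the form $Y_t=X_t+g(\hat Y_t)$, with $g$ $\kappa$-Lipschitz and $g(0)=0$.*

Without feedback, the excess risk in (b) is $(1+o(1))\sigma^2d\log T/T$. Learning $d$ parameters per asset in deployment therefore costs as much as learning $d/(1-\kappa^2)$ in a backtest.

These gaps persist until the horizon reaches the order of the number of series. Theorem 1(a) covers horizons up to a small multiple of $p$, and the next result covers horizons much longer than $p$.

**Proposition 1 (Long horizons close the gap).** *In the stationary case, let $S$ be bounded above and away from zero, and let $\kappa<1$. If $T/p\to\infty$, there are forecasters with*

$$\sup_{\|D\|\le\kappa}\mathbb P(L>\sigma^2+\delta)\to0\qquad\text{for every }\delta>0.$$

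## 7 A closed-form example

Let each series be a stationary autoregression $x_t=\varphi x_{t-1}+\varepsilon_t$, with $0<\varphi<1$ and unit innovation variance. Let $D=\kappa O$ with $O$ Haar.

The backtest winner is $\hat Y_t=\varphi Y_{t-1}$. Its deployed errors obey $e_t=\varepsilon_t+\varphi De_{t-1}$. Its long-run risk is therefore $1/(1-\kappa^2\varphi^2)$ when $\kappa\varphi<1$, and infinite otherwise. At $\kappa=1$ this equals the passive variance, so the winner does no better than forecasting zero.

The optimal risk at $\kappa=1$ is

$$\Phi_1(S)=\Big(\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\varphi^2\sin^2\theta}}\Big)^2 .$$

As $\varphi\to1$, it grows only like $\pi^{-2}\log^2\frac1{1-\varphi}$.

**Table 2.** Long-run risks at $\kappa=1$.

| $\varphi$ | Backtest winner, historical | Backtest winner, deployed | Optimum, deployed |
|---|---|---|---|
| 0.9 | 1 | 5.26 | 2.11 |
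| 0.99 | 1 | 50.25 | 4.57 |

Selecting by historical risk can thus lose an unbounded factor relative to the optimum.

## 8 Implications for forecast evaluation

A reported elasticity can be converted into a risk level. Equations (2)–(4) give the best crowding curve under isotropic feedback, and Theorem 2 gives a level attainable under every linear feedback of that size. The elasticity itself must still be measured or assumed, as Schmitt's non-identification theorem requires.

Accuracy alone does not determine exposure to feedback. By Theorem 3(a), the relative gap under weak feedback is $\kappa^2\sum_j\varphi_j^2$. The sum of squared autoregressive coefficients is therefore a useful number to report with a backtest score.

Residual tests also need care. For $D=\kappa O$ with $\kappa<1$, the average error spectrum of filter (5) tends, as $p\to\infty$, to the integrand of (4), including its prefactor. This follows by expanding $(I-\kappa FO)^{-1}$ and using $p^{-1}\operatorname{tr}O^j\to0$ for $j\neq0$. Unless $S$ is constant, the best deployed forecaster has autocorrelated errors.

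## 9 Related work

**Performative prediction.** The question and the risk terminology come from Schmitt (2026). Perdomo et al. (2020) introduced performative risk and stability. Farina and Perdomo (2026) and Hardt (2026) study the stability of online learning and of retraining. Zhao et al. (2023) propose methods for performative time series. Cyffers et al. (2026) compute the high-dimensional risk of retrained ridge regression to first order in the feedback. Theorem 1 optimizes over all algorithms and holds at every feedback strength. I know of no earlier formula of this kind.

**Uncertain response and adaptive control.** That an uncertain response calls for cautious action goes back to Brainard (1967). Lieli and Nieto-Barthaburu (2023) show, in a one-period model, that it makes optimal forecasts biased and their errors predictable. In fixed dimension, adaptive stochastic approximation can learn the response and match the efficiency of a known one (Lai and Robbins, 1979; Wei, 1987). Theorem 3 gives the exact factor lost in large dimension. Chen and Hazan (2021) and Perdomo et al. (2021) prove dimension-dependent lower bounds for adaptive control, without exact values.

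**Random matrices and query lower bounds.** Revealing a rotation-invariant matrix one query at a time is a standard technique (Simchowitz et al., 2018; Chen and Hazan, 2021). Lemma 1 is related to the reduction of adaptive algorithms to block Krylov methods by Chewi et al. (2023). Treating a fixed random coupling as self-generated noise is the mean-field idea of Sompolinsky et al. (1988).

**Source coding.** The closest mathematical antecedent is Derpich, Østergaard and Goodwin (2008). They found the Gaussian rate-distortion function when the distortion must be uncorrelated with the source. For $\kappa<1$, $\Phi_\kappa$ is $(1-\kappa^2)/\kappa^2$ times their distortion at rate $\log(1/\kappa)$. The convex minimization inside Lemma 3 is theirs, and its convexity appears in Diggavi and Cover (2001). The same spectral shape occurs in optimal feedback quantizers (Derpich, Silva, Quevedo and Goodwin, 2008). The new step here is to show that every forecaster under feedback obeys this rate constraint and that a filter attains it.

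## 10 Limitations and scope

The lower bounds assume independent Gaussian series with a common known covariance. Feedback is memoryless and, except in Theorem 3(c), linear. Isotropy excludes symmetric or sparse feedback matrices. Theorem 2 covers those matrices, but a forecaster that knows such structure may do better.

Two quantities are not determined here. One is the optimal risk when $T/p$ tends to a positive constant. The other is the worst-case risk for a general spectrum at fixed $\kappa$, which Theorem 3(a) only brackets. All results concern squared forecast error and make no claim about trading profit.

## 11 Conclusion

In a large market with isotropic feedback, the passive spectrum and one elasticity determine how much predictability survives deployment. Explicit filters approach that limit, and no algorithm improves on it. For arbitrary linear feedback of norm below one, a backtest with calibrated noise supplies a guarantee, which is sharp to leading order for weak feedback and for parametric learning.

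## Appendix A Proofs

Throughout, $c=1-\kappa^2$. I use the following standard facts.

**Szegő's theorem** (Grenander and Szegő, 1958). If $S$ is bounded and $\psi$ is continuous, the average of $\psi$ over the eigenvalues of the $T\times T$ Toeplitz matrix of $S$ tends to $\langle\psi(S)\rangle$.

**Nets and concentration** (Vershynin, 2018). The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. A matrix's norm is at most twice the maximum of its bilinear form over two such nets. For a symmetric matrix, the absolute quadratic form over one net suffices. If $q$ is uniform on the sphere, a $1$-Lipschitz function of $q$ deviates from its mean by more than $s$ with probability at most $2e^{-aks^2}$, for an absolute $a>0$. Comparison with Gaussian moments gives $\mathbb Ee^{w^\top q}\le e^{\|w\|^2/(2k)}$.

**Adaptive revelation.** Let $O$ be Haar and independent of a $\sigma$-field $\mathcal G$. Let $h_1,h_2,\dots$ be orthonormal, with $h_j$ measurable with respect to $\mathcal G_{j-1}=\mathcal G\vee\sigma(Oh_i:i<j)$. Given $\mathcal G_{j-1}$, the vector $Oh_j$ is uniform on the unit sphere of $\{Oh_i:i<j\}^\perp$. Indeed, by induction and invariance, $O$ restricts conditionally to a uniform isometry between the two orthogonal complements. In particular, $(Oh_j)_j$ is a uniform orthonormal frame independent of $\mathcal G$.

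### A.1 A representation of arbitrary forecasters

Write $X=\Lambda G$, where $\Lambda$ is a deterministic $T\times n$ matrix with $\Lambda\Lambda^\top=K$ and $n\le2T$. The $n\times p$ matrix $G$ has independent standard normal entries.

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $p\ge6T$. For every forecaster there are random $T\times T$ matrices $F,B,M$ and random $T\times p$ matrices $\Delta,V$ such that $F$ is strictly lower triangular and*

$$\hat Y=FY+BV,\qquad Y=\Lambda G+\kappa M\Delta,\qquad MM^\top=\hat Y\hat Y^\top .$$

*Let $W$ stack the rows of $G/\sqrt p$, $\Delta$ and $V$. For $\delta\in(0,1)$, the event $\mathcal A_\delta=\{\|WW^\top-I\|\le\delta\}$ has probability at least $1-\exp(a_1T-a_2\delta^2p)$.*

*Proof. Step 1: feedback directions.* Apply Gram–Schmidt to the forecasts, making a measurable choice of a new unit vector whenever a residual vanishes. This gives orthonormal $u_1,\dots,u_T$, where $u_t$ is a function of $\hat Y_1,\dots,\hat Y_t$ and $\hat Y_t\in\operatorname{span}(u_1,\dots,u_t)$. Put $M_{ts}=\hat Y_t^\top u_s$ and $\Delta_t=Du_t/\kappa$. Then $MM^\top=\hat Y\hat Y^\top$ and

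$$Y_t=X_t+\kappa\sum_{s\le t}M_{ts}\Delta_s. \tag{10}$$

By induction, $u_t$ is a function of $(U,G,\Delta_1,\dots,\Delta_{t-1})$. Apply adaptive revelation to $O_2$, with $\mathcal G=\sigma(U,G,O_1)$. It gives $\Delta_t=O_1D_0w_t/\kappa$ for a uniform frame $(w_t)$ independent of $\mathcal G$.

Let $W_0$ stack $G/\sqrt p$ and $\Delta$. It follows that $W_0$ is independent of $U$, and that its law is invariant under a common orthogonal transformation of its rows.

For a fixed unit vector $a=(a',a'')\in\mathbb R^n\times\mathbb R^T$, the vector $W_0^\top a$ has the law of

$$\|a'\|\,g/\sqrt p+\|a''\|\,O_1D_0w/\kappa .$$

Here $g$ is standard Gaussian, $w$ is uniform on the sphere, and $g,w,O_1$ are independent. The squared norm involves three terms:

- $\|g\|^2/p$ concentrates at one by the chi-square tail bound.
- $\|D_0w\|^2/\kappa^2$ has mean one and is $2b^2$-Lipschitz in $w$.
- The inner product of $g/\sqrt p$ and $O_1D_0w/\kappa$ is conditionally centered Gaussian, with variance at most $b^2/p$.

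Hence $\mathbb P\big(|\|W_0^\top a\|^2-1|>\delta/4\big)\le6e^{-a_3\delta^2p}$, where $a_3>0$ depends only on $b$. A net gives

$$\mathbb P\big(\|W_0W_0^\top-I\|>\delta/2\big)\le6\cdot9^{3T}e^{-a_3\delta^2p}. \tag{11}$$

*Step 2: exploration directions.* Choose a unit vector $v_t$, measurably in $(U,Y_1,\dots,Y_{t-1})$, that is orthogonal to all $Y_s$ and $v_s$ with $s<t$ and satisfies

$$\hat Y_t\in\operatorname{span}(Y_1,\dots,Y_{t-1},v_1,\dots,v_t).$$

Let $V$ have rows $v_t$. Then $VV^\top=I$ and $\hat Y=FY+BV$, with $F$ strictly lower triangular. It remains to bound $W_0V^\top$.

By (10), $Y$ and $V$ are functions of $(U,W_0)$. To compute probabilities we may therefore take $W_0=\widetilde WO^\top$, where $\widetilde W$ has the law of $W_0$, $O$ is Haar, and $U,\widetilde W,O$ are independent. Now set $\mathcal G=\sigma(U,\widetilde W)$. Choose a $\mathcal G$-measurable subspace $\mathcal H$ of dimension $n+T$ containing the rows of $\widetilde W$.

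Equation (10) gives $Y_t=Oy_t$, where $y_t\in\mathcal H$ is determined by $\mathcal G$ and $Y_1,\dots,Y_{t-1}$. The $Y_t$ are almost surely linearly independent, because in the original model $X_t$ has a density given $(U,D,X_1,\dots,X_{t-1})$.

Apply Gram–Schmidt to $y_1,\dots,y_T$, and complete the result measurably to an orthonormal basis $(h_j)$ of $\mathcal H$. Let $Q$ have rows $q_j=Oh_j$. Since $Y_t=\sum_{j\le t}(y_t^\top h_j)q_j$, induction shows that $(h_j)$ satisfies the hypothesis of adaptive revelation. Moreover, $v_t$ is $\mathcal G_{t-1}$-measurable and orthogonal to $q_1,\dots,q_{t-1}$.

For fixed unit vectors $a\in\mathbb R^{n+T}$ and $a'\in\mathbb R^T$, it follows that

$$a^\top QV^\top a'=\sum_j a_j\,q_j^\top\!\!\sum_{t\le\min(j,T)}\!\!a'_tv_t .$$

The inner sum is $\mathcal G_{j-1}$-measurable and has norm at most one. Given $\mathcal G_{j-1}$, $q_j$ is uniform on the sphere of a subspace of dimension at least $p/2$. Successive conditioning gives $\mathbb E\exp(\theta\,a^\top QV^\top a')\le e^{\theta^2/p}$. The Chernoff bound and two nets yield

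$$\mathbb P\big(\|QV^\top\|>\delta/4\big)\le9^{4T}e^{-\delta^2p/256}. \tag{12}$$

We have $W_0=W_0Q^\top Q$. Outside the events in (11) and (12), therefore, $\|W_0V^\top\|\le\|W_0\|\,\|QV^\top\|\le\delta/2$, and $\|WW^\top-I\|\le\delta$. ∎

### A.2 Properties of $\Phi$

For $0<\kappa<1$, $s\ge0$ and $\lambda,\alpha>0$, define

$$\rho_\alpha(s)=\frac{c}{2\kappa^2}\big(\sqrt{s^2+\alpha s}-s\big),\qquad \psi_\lambda(s)=\inf_{x>0}\big\{x+\lambda\log(\kappa^2+cs/x)\big\}.$$

If $s>0$ and $\alpha=4\kappa^2\lambda/c$, differentiation shows that the infimum is attained at $\rho=\rho_\alpha(s)$, and that

$$\rho\,(\kappa^2\rho+cs)=\lambda cs,\qquad \log\Big(1+\frac{cs}{\kappa^2\rho}\Big)=2\operatorname{arsinh}\sqrt{s/\alpha}. \tag{13}$$

**Lemma 2.** *Statements (i) and (ii) hold for $S$, and also for $K$ with eigenvalue averages.*

*(i) For $0<\kappa<1$, $\Phi_\kappa(S)=\max_{\lambda>0}\langle\psi_\lambda(S)\rangle$.*

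*(ii) Identity (6) holds, and $\Phi_\kappa(S)$ is continuous in $\kappa\ge0$. For $0<\kappa<1$, $\Phi_\kappa(S+\nu)\to\Phi_\kappa(S)$ as $\nu\downarrow0$.*

*(iii) In the stationary case, $\liminf_T\Phi_\kappa(K)\ge\Phi_\kappa(S)$ for $\kappa\notin\{0,1\}$.*

*Proof.* (i) Let $\alpha$ solve (3). By (13), for every $\lambda$,

$$\psi_\lambda(s)\le\rho_\alpha(s)+2\lambda\big(\operatorname{arsinh}\sqrt{s/\alpha}+\log\kappa\big),$$

with equality when $\lambda=c\alpha/(4\kappa^2)$. Both statements also hold at $s=0$. The right side averages to $\langle\rho_\alpha(S)\rangle=\Phi_\kappa(S)$.

(ii) The parameters $\kappa$ and $1/\kappa$ share the same $\alpha$, and substitution gives (6). The function $\langle\operatorname{arsinh}\sqrt{(S+\nu)/\alpha}\rangle$ is jointly continuous in $(\alpha,\nu)$ and decreases strictly in $\alpha$ from $\infty$ to $0$. So its root is continuous, and dominated convergence gives both continuity claims away from $\kappa\in\{0,1\}$.

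As $\kappa\to1$, we have $\alpha\to\infty$, $\sqrt\alpha\,|\log\kappa|\to\langle\sqrt S\rangle$, and $\alpha^{-1/2}\langle\sqrt{S^2+\alpha S}\rangle\to\langle\sqrt S\rangle$. Hence (4) tends to $\langle\sqrt S\rangle^2$.

For $\kappa<1$, equations (3) and (4) can be rewritten as

$$\frac{\alpha}{4\kappa^2}=\exp\Big\langle2\log\frac{\sqrt S+\sqrt{S+\alpha}}2\Big\rangle,\qquad \Phi_\kappa(S)=\frac{c\,\alpha}{4\kappa^2}\Big\langle\frac{2\sqrt S}{\sqrt S+\sqrt{S+\alpha}}\Big\rangle . \tag{14}$$

As $\kappa\to0$, $\alpha\to0$ and the first expression tends to $\sigma^2$. The last average is at most one and tends to one if $\sigma>0$. This gives continuity at zero.

(iii) Let $\kappa<1$, and let $\lambda$ attain the maximum in (i) for $S$. The function $\psi_\lambda$ is continuous and nondecreasing, and $K$ dominates the Toeplitz matrix of $\min(S,N)$. By (i), eigenvalue monotonicity and Szegő's theorem,

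$$\liminf_T\Phi_\kappa(K)\ge\langle\psi_\lambda(\min(S,N))\rangle .$$

Let $N\to\infty$. For $\kappa>1$, use (6) and $\operatorname{tr}K=T\langle S\rangle$. ∎

### A.3 The determinant inequality

**Lemma 3.** *Let $\kappa>0$, let $K,C\succ0$ be $T\times T$ matrices, and let $F$ be strictly lower triangular. If $C\succeq K+\kappa^2FCF^\top$, then*

$$\operatorname{tr}\big[(I-F)C(I-F)^\top\big]\ge T\,\Phi_\kappa(K).$$

*Proof.* Put $E=(I-F)C(I-F)^\top$ and $\widetilde E=(I-\kappa^2F)C(I-\kappa^2F)^\top$. Triangularity gives $\det E=\det\widetilde E=\det C$. Expanding both products gives

$$\widetilde E=\kappa^2E+(1-\kappa^2)\big(C-\kappa^2FCF^\top\big). \tag{15}$$

*Case $\kappa<1$.* Let $\widetilde K=cK/\kappa^2$. Then $\widetilde E\succeq\kappa^2(E+\widetilde K)$, so the equality of determinants implies

$$\mathcal I(E):=\log\det(E+\widetilde K)-\log\det E\ \le\ 2T\log(1/\kappa).$$

The function $\mathcal I$ is convex on positive definite matrices. Indeed, it equals $\int_0^1\operatorname{tr}[\widetilde K(E+u\widetilde K)^{-1}]\,du$, and inversion is operator convex.

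Let $\alpha$ solve (3) for $K$, and put $\lambda=c\alpha/(4\kappa^2)$ and $E_*=\rho_\alpha(K)$. By (13),

$$\mathcal I(E_*)=2T\log(1/\kappa),\qquad \nabla\mathcal I(E_*)=(E_*+\widetilde K)^{-1}-E_*^{-1}=-\lambda^{-1}I .$$

Therefore $0\ge\mathcal I(E)-\mathcal I(E_*)\ge-\lambda^{-1}\operatorname{tr}(E-E_*)$. This gives $\operatorname{tr}E\ge\operatorname{tr}E_*=T\Phi_\kappa(K)$.

*Case $\kappa>1$.* The pair $(\kappa^2F,C)$ satisfies the hypothesis with parameter $1/\kappa$. Hence $\operatorname{tr}\widetilde E\ge T\Phi_{1/\kappa}(K)$. By (15), $\kappa^2E\succeq\widetilde E+(\kappa^2-1)K$. Take traces and use (6).

*Case $\kappa=1$.* The hypothesis holds for every smaller parameter, so the claim follows by continuity. ∎

### A.4 Proof of Theorem 1

**Part (a).** Increasing $a_1$ makes the claim trivial when $p<6T$. Otherwise, apply Lemma 1 and set

$$N=[\sqrt p\,\Lambda,\ \kappa M],\qquad C=NN^\top/p=K+\kappa^2\hat Y\hat Y^\top/p .$$

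Then

$$Y=[N,\,0]\,W,\qquad \hat Y=[FN,\,B]\,W,\qquad Y-\hat Y=[(I-F)N,\,-B]\,W. \tag{16}$$

On $\mathcal A_\delta$, the second identity gives $\hat Y\hat Y^\top\succeq(1-\delta)\,p\,FCF^\top$, and so

$$C\succeq K+(1-\delta)\kappa^2FCF^\top. \tag{17}$$

The third identity gives $TL\ge(1-\delta)\operatorname{tr}[(I-F)C(I-F)^\top]$. Apply Lemma 3 on each sample path, with parameter $\kappa\sqrt{1-\delta}$.

**Part (b), lower bound.** Fix $\delta$ with $\kappa\sqrt{1-\delta}\ne1$. Part (a) and Lemma 2(iii) give

$$\liminf\ \inf_f\mathbb EL\ge(1-\delta)\,\Phi_{\kappa\sqrt{1-\delta}}(S).$$

Let $\delta\downarrow0$ and use Lemma 2(ii).

**Part (b), the risk of a filter.** Call an analytic function $F$ on the disc *admissible* if it has real coefficients, $F(0)=0$, and $\kappa\|F\|_\infty<1$. I claim that the corresponding forecaster satisfies

$$\limsup\mathbb EL\le J_\kappa(F):=\Big\langle\frac{S\,|1-F|^2}{1-\kappa^2|F|^2}\Big\rangle. \tag{18}$$

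For bounded analytic $H$, let $H_T$ be its lower triangular $T\times T$ Toeplitz matrix. The map $H\mapsto H_T$ is multiplicative, and $\|H_T\|\le\|H\|_\infty$. The forecaster is $\hat Y=F_TY$. On $\mathcal A_\delta$, the first identity in (16) gives

$$YY^\top\preceq(1+\delta)\big(pK+\kappa^2F_TYY^\top F_T^\top\big).$$

Iterating this inequality, and using the nilpotence of $F_T$, yields

$$L\le(1+\delta)\sum_{j\ge0}\big((1+\delta)\kappa^2\big)^j\,\frac1T\operatorname{tr}\big[H^{(j)}_TKH_T^{(j)\top}\big],\qquad H^{(j)}=(1-F)F^j .$$

For $H$ with real coefficients, $T^{-1}\operatorname{tr}[H_TKH_T^\top]=\langle Sk_T\rangle$, where $k_T(\omega)=T^{-1}\|H_T(e^{it\omega})_{t\le T}\|^2\le\|H\|_\infty^2$. The function $k_T$ is the average of the squared moduli of the first $T$ partial Fourier sums of $H$, so it tends to $|H|^2$ in $L^1$. Together with the uniform bound, this gives $\langle Sk_T\rangle\to\langle S|H|^2\rangle$.

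If $(1+\delta)\kappa^2\|F\|_\infty^2<1$, the series is dominated by a geometric one. The bound on $L$ then tends to $(1+\delta)J_{\kappa\sqrt{1+\delta}}(F)$.

To handle the complement of $\mathcal A_\delta$, solve (1) to get $Y=\sum_{j<T}F_T^jX(D^\top)^j$. Hence

$$\|Y-\hat Y\|_F\le(1+1/\kappa)\,Tb^T\|X\|_F,$$

so $\mathbb EL^2\le e^{O(T)}$ uniformly in $p$. By Cauchy–Schwarz and $p/T\to\infty$, $\mathbb E[L\mathbf 1_{\mathcal A_\delta^c}]\to0$. Letting $\delta\downarrow0$ proves (18).

**Part (b), the choice of filter.** It remains to show that $\inf_FJ_\kappa(F)\le\Phi_\kappa(S)$.

Let $\kappa<1$, and first suppose that $S$ is bounded away from zero. The outer function $\xi$ of Section 4 has real coefficients because $S$ is even. It satisfies $\xi(0)=\kappa$ and $\|\xi\|_\infty<1$. For $F$ given by (5),

$$1-F=\frac{c\,\xi}{\kappa(1-\kappa\xi)},\qquad 1-\kappa^2|F|^2=\frac{c\,(1-|\xi|^2)}{|1-\kappa\xi|^2}.$$

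Thus $F$ is admissible. By (13), the integrand in (18) equals

$$\frac{cS}{\kappa^2}\cdot\frac{|\xi|^2}{1-|\xi|^2}=\rho_\alpha(S),$$

so $J_\kappa(F)=\Phi_\kappa(S)$. For general $S$, the filter designed for $S+\nu$ has $J_\kappa(F)\le\Phi_\kappa(S+\nu)$. Let $\nu\downarrow0$.

For $\kappa>1$, take $\widetilde F$ admissible for $1/\kappa$. Then $F=\kappa^{-2}\widetilde F$ is admissible for $\kappa$, and the scalar form of (15) gives

$$J_\kappa(F)=\kappa^{-2}J_{1/\kappa}(\widetilde F)+(1-\kappa^{-2})\langle S\rangle.$$

Now use (6). For $\kappa=1$, use filters admissible for $\kappa'>1$, note that $J_1\le J_{\kappa'}$, and let $\kappa'\downarrow1$. ∎

**The strict inequalities in Section 4.** The proof shows that $\Phi_\kappa=\inf_FJ_\kappa(F)$, so $\Phi_\kappa$ is nondecreasing in $\kappa$. Let $S$ be nonconstant. Then $\Phi_1(S)<\langle S\rangle$, and monotonicity and (6) extend this to every $\kappa$.

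For the lower inequality, it suffices to take $\kappa<1$ and $\sigma>0$. With $\rho=\rho_\alpha(S)$, equations (3) and (13) give

$$\langle\log\rho\rangle=\langle\log(\kappa^2\rho+cS)\rangle\ge\kappa^2\langle\log\rho\rangle+c\langle\log S\rangle .$$

Since $\rho$ is nonconstant, Jensen's inequality gives $\Phi_\kappa(S)=\langle\rho\rangle>\exp\langle\log\rho\rangle\ge\sigma^2$.

### A.5 Proof of Theorem 2

Regard sequences as elements of $\mathbb R^T\otimes\mathbb R^p$. The matrix $P$ acts on the first factor and $\beta=(\kappa^2I-D)/c$ acts on the second, so they commute.

Put $Z=Y-\kappa^2\hat Y$. Equation (7) reads $c\hat Y=PZ$, and (1) gives $Z=X-\beta PZ$. The error is therefore

$$e=Y-\hat Y=(I-P)Z=(I+\beta P)^{-1}(I-P)X .$$

Let $\Omega=\operatorname{diag}(r_t)$. The entries of $(I-P)(x+\eta)$ are the innovations of $x+\eta$. They are uncorrelated, with variances $r_t+\kappa^2r_t/c=r_t/c$. Hence

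$$(I-P)K(I-P)^\top=\frac1c\Big[\Omega-\kappa^2(I-P)\,\Omega\,(I-P)^\top\Big]. \tag{19}$$

Let $H=P(I+\beta P)^{-1}$, whose $p\times p$ blocks $H_{ts}$ vanish for $s\ge t$. Then

$$(I+\beta P)^{-1}=I-\beta H,\qquad (I+\beta P)^{-1}(I-P)=I-(I+\beta)H .$$

Substituting (19) into the covariance of $e$ gives

$$\mathbb E\|e_t\|^2=p\,r_t+\frac1c\sum_{s<t}r_s\Big(\|\beta H_{ts}\Sigma^{1/2}\|_F^2-\kappa^2\|(I+\beta)H_{ts}\Sigma^{1/2}\|_F^2\Big).$$

Since $I+\beta=(I-D)/c$,

$$\beta^\top\beta-\kappa^2(I+\beta)^\top(I+\beta)=(D^\top D-\kappa^2I)/c\preceq0 .$$

This proves the bound and the equality case.

In the stationary case, $r_{t+1}\le r_t$ by induction. To see this, discard the first observation and shift time by one. The result is the problem defining $r_t$, with noise variances that are no larger.

Let $r=\lim r_t\ge\sigma^2$ and $\nu=\kappa^2r/c$. By the Kolmogorov–Szegő formula, predicting $x_t$ from an infinite past corrupted by white noise of variance $u$ has error $g(u)=\exp\langle\log(S+u)\rangle-u$. Our noise variances are all at least $\nu$, and eventually at most $\nu+\delta$ for any $\delta>0$. So $g(\nu)\le r\le g(\nu+\delta)$. By continuity, $r=g(\nu)$, which is (8). The root is unique because the left side of (8) is strictly decreasing in $r$. ∎

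### A.6 Proof of Theorem 3

The worst-case risk is at least the average risk under $D=\kappa O$ with $O$ Haar. By Theorem 2, $R^*_{T,p}\le T^{-1}\sum_tr_t$.

**Part (a).** These two observations, with Theorems 1 and 2, give the interval.

Put $h=\langle1/S\rangle$. The first equation in (14) gives $\alpha=O(\kappa^2)$ and

$$\frac{\alpha}{4\kappa^2}=\sigma^2\Big(1+\frac{\alpha h}2\Big)+O(\kappa^4).$$

The average in the second equation is $1-\alpha h/4+O(\kappa^4)$. Since $\alpha=4\kappa^2\sigma^2+O(\kappa^4)$,

$$\Phi_\kappa(S)=\sigma^2\big(1+\kappa^2(\sigma^2h-1)\big)+O(\kappa^4).$$

For $r=\Psi_\kappa(S)\in[\sigma^2,\langle S\rangle]$, equation (8) gives

$$\log r=\big\langle\log\big(S+\kappa^2(r-S)\big)\big\rangle=\log\sigma^2+\kappa^2(rh-1)+O(\kappa^4),$$

which yields the same expansion. Finally, $|1-\sum_j\varphi_je^{ij\omega}|^2=\sigma^2/S$, so Parseval's identity gives $\sigma^2h-1=\sum_j\varphi_j^2$.

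**Part (b), upper bound.** Gaussian conditioning gives $r_t=\sigma^2+v_t$, where

$$v_t=z_t^\top\Big(I+\sum_{s<t}z_sz_s^\top/n_s\Big)^{-1}z_t,\qquad n_s=\frac{\sigma^2+\kappa^2v_s}{c}.$$

Since $v_t\le\|z_t\|^2$, the $n_t$ are bounded. The design condition then gives $v_t=O(1/t)$ and $n_t=\sigma^2/c+O(1/t)$. By the matrix determinant lemma,

$$\sum_{t\le T}\log(1+v_t/n_t)=\log\det\Big(I+\sum_{t\le T}z_tz_t^\top/n_t\Big)=d\log T+O(1).$$

Hence $\sum_{t\le T}v_t=(\sigma^2/c)\,d\log T+O(1)$. At $\kappa=0$, the same calculation gives the passive Bayes risk quoted after the theorem.

**Part (b), lower bound.** Let $Z$ have rows $z_t$ and let $\varepsilon$ have rows $\varepsilon_t$. Apply Lemma 1 with $\Lambda=[Z,\sigma I]$, so that $K=ZZ^\top+\sigma^2I$. Because $\varepsilon_t$ is independent of $Y_t-\hat Y_t-\varepsilon_t$,

$$pT\,(\mathbb EL-\sigma^2)=\mathbb E\|Y-\hat Y-\varepsilon\|_F^2 .$$

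By (16),

$$Y-\hat Y-\varepsilon=\big[\sqrt p\,(I-F)Z,\ -\sqrt p\,\sigma F,\ \kappa(I-F)M,\ -B\big]W .$$

Strict triangularity gives $\|F\|_F^2=\|I-F\|_F^2-T$. Put $\kappa'=\kappa\sqrt{1-\delta}$. On $\mathcal A_\delta$, inequality (17) and Lemma 3 give

$$\frac{\|Y-\hat Y-\varepsilon\|_F^2}{(1-\delta)\,p}\ge\operatorname{tr}\big[(I-F)C(I-F)^\top\big]-T\sigma^2\ge T\big(\Phi_{\kappa'}(K)-\sigma^2\big). \tag{20}$$

To bound the right side, consider any parameter $\kappa\in(0,1)$ and take $\lambda=\sigma^2/c$ in Lemma 2(i). By (13), $\psi_\lambda(\sigma^2)=\sigma^2$, and the minimizer $\rho$ defining $\psi_\lambda(s)$ is at most $\lambda$. Thus

$$\kappa^2\rho+c\sigma^2\le(\kappa^2+c^2)\sigma^2/c\le\sigma^2/c.$$

Using this $\rho$ as a trial point for $\psi_\lambda(\sigma^2)$ gives, for $s\ge\sigma^2$,

$$\psi_\lambda(s)-\sigma^2\ge\lambda\log\frac{\kappa^2\rho+cs}{\kappa^2\rho+c\sigma^2}\ge\frac{\sigma^2}c\log\Big(1+\frac{c^2(s-\sigma^2)}{\sigma^2}\Big).$$

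Summing over the eigenvalues of $K$,

$$T\big(\Phi_\kappa(K)-\sigma^2\big)\ge\frac{\sigma^2}c\log\det\big(I+c^2Z^\top Z/\sigma^2\big)=\frac{\sigma^2d\log T}{1-\kappa^2}+O(1).$$

Apply this with $\kappa'$ in (20). Since $\mathbb P(\mathcal A_\delta)\to1$ uniformly over forecasters, taking $T\to\infty$ and then $\delta\downarrow0$ proves (9).

**Part (c).** The class contains the linear maps, so only the upper bound is needed. Use the Robbins–Monro rule

$$\hat Y_1=0,\qquad \hat Y_{t+1}=\hat Y_t+\tau_t(Y_t-\hat Y_t),\qquad \tau_t=\frac1{ct+2}.$$

Let $\theta$ be the fixed point of $y\mapsto\Theta+g(y)$, so that $\|\theta\|\le\|\Theta\|/(1-\kappa)$. Put $a_t=\hat Y_t-\theta$ and $u_t=\Theta+g(\hat Y_t)-\hat Y_t$. The Lipschitz bound $\|u_t+a_t\|\le\kappa\|a_t\|$ gives $2u_t^\top a_t\le-\|u_t\|^2-c\|a_t\|^2$. Consequently,

$$\mathbb E\|a_{t+1}\|^2\le(1-c\tau_t)\,\mathbb E\|a_t\|^2-\tau_t(1-\tau_t)\,\mathbb E\|u_t\|^2+\tau_t^2p\sigma^2 .$$

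Divide by $\tau_t$ and telescope, using $(1-c\tau_t)/\tau_t=1/\tau_{t-1}$:

$$\frac1p\sum_{t\le T}(1-\tau_t)\,\mathbb E\|u_t\|^2\le\frac2{(1-\kappa)^2}+\sigma^2\sum_{t\le T}\tau_t=\frac{\sigma^2\log T}c+O(1).$$

Since $\tau_t\le1/2$, this bounds every fixed initial segment of $p^{-1}\sum_t\mathbb E\|u_t\|^2$, uniformly in $g$ and $p$. Since $\tau_t\to0$, the full sum is at most $(1+o(1))\sigma^2\log T/c$. That sum equals $T(\mathbb EL-\sigma^2)$. ∎

### A.7 Proof of Proposition 1

Let $k=\lfloor\sqrt{T/p}\rfloor$ and $n=kp$, so that $k\to\infty$ and $n/T\to0$. All estimates below are uniform over $\|D\|\le\kappa$.

During the first $n$ periods, cycle through the $p$ coordinate vectors, each scaled by $\sqrt p$, as forecasts. These periods contribute $O_P(n/T)$ to $L$.

Estimate column $i$ of $D$ by averaging $Y_t/\sqrt p$ over the $k$ periods that use coordinate $i$. The rows of the estimation error are independent centered Gaussian vectors with covariance at most $\|S\|_\infty I/(kp)$. Its operator norm is therefore $O_P(k^{-1/2})$. Let $\hat D$ be a nearest point to this estimate, in operator norm, in the ball of radius $\kappa$. This at most doubles the error.

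For $t>n$, put

$$\widetilde X_t=Y_t-\hat D\hat Y_t=X_t+(D-\hat D)\hat Y_t,\qquad \hat Y_t=(I-\hat D)^{-1}\sum_{n<s<t}\varphi_{t-s}\widetilde X_s .$$

The filter $\varphi(z)=\sum_j\varphi_jz^j$ is bounded, because $|1-\varphi|^2=\sigma^2/S$. With norms taken over the periods $t>n$,

$$\|\hat Y\|_F\le\frac{\|\varphi\|_\infty}{1-\kappa}\big(\|X\|_F+\|D-\hat D\|\,\|\hat Y\|_F\big).$$

Hence $\|\hat Y\|_F=O_P(\sqrt{pT})$ and $\|\widetilde X-X\|_F=o_P(\sqrt{pT})$.

In these periods, $Y_t-\hat Y_t=\widetilde X_t-\sum_{n<s<t}\varphi_{t-s}\widetilde X_s$. The errors thus differ by $o_P(\sqrt{pT})$ in Frobenius norm from those of the same truncated filter applied to $X$. The latter errors are Gaussian with bounded covariance operator. Their mean square has expectation tending to $\langle S|1-\varphi|^2\rangle=\sigma^2$, by the trace limit in A.4, and variance $O(1/(pT))$. Therefore $L\to\sigma^2$ in probability. ∎
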